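# A Short Proof of the Convergence of Structural Graph Neural Networks on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keriven, Bietti and Vaiter proved that Structural Graph Neural Networks (SGNNs) on latent position random graphs converge, with explicit rates, to continuous models called c-SGNNs. Their proof combines Dudley's chaining, regularity estimates for all hidden layers, and the Lei–Rinaldo bound on the spectrum of sparse random matrices. We give a short proof whose only concentration tool is the scalar Bernstein inequality. It covers deterministic and random edges, equivariant and invariant networks, and filters of infinite order, with no logarithmic loss. The kernel need only be measurable, and the dimension of the latent space disappears from the bound.

## 1 Introduction

On a large random graph, a Graph Neural Network (GNN) behaves like a continuous network that propagates functions on the latent space [2]. Without node features, this limit may be uninformative: it is constant whenever the degree function is. SGNNs address this by running a GNN once for each node identifier, averaging the results, and applying a second GNN.

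Keriven, Bietti and Vaiter [1] showed that SGNNs also have a continuous limit, and that it is universal on several classical models. Their convergence theorem [1, Theorem 2] connects these universality results to finite graphs, and accounts for most of the technical work of their paper. It is the main theorem that we reprove here.

**Contribution and outline.** We recall the setting in Sec. 2 and state the theorem in Sec. 3. The proof, in App. A and C, rests on three observations.

1. An SGNN is a single network acting on pairs (node, identifier), and pooling is a filter on the complete graph. One induction therefore treats the inner network, the outer network and both poolings.
2. The error is a quadratic mean, so its moments are bounded by those of its entries. This removes the suprema over the latent space, and with them chaining and the regularity estimates.
3. The edge noise only needs to be controlled on signals that do not depend on the edges. Bernstein's inequality and a bound on the largest degree do this, without spectral concentration.

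For completeness, Sec. 4 and App. B give a condensed account of the approximation results of [1]. There we follow the original strategy.

**Related work.** The closest proofs are those of [1, 2], from which we keep the telescoping of filters and the separation of latent noise from edge noise. Maskey et al. [6] treat message-passing networks under comparable regularity assumptions, and Yan et al. [7] extend the chaining argument to continuous depth. Cordonnier et al. [4] use McDiarmid's inequality instead, for deterministic edges and with a logarithmic factor in the rate. Keriven and Vaiter [3, Assumption 1] identify two properties that suffice for convergence in probability: the graph matrix is bounded, and it is consistent on each fixed function. Our Lemma 1 is a quantitative form of this principle for pair signals. Keriven and Viegas [5] collect rates in expectation for several architectures.

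Evaluating errors along the limiting system, where independence is available, is the classical coupling of propagation of chaos [9]; see [10] for random graphs. Splitting a symmetric random matrix into triangular halves, and passing from tails to exponential moments, are textbook devices [11]. We know of no earlier proof of the full high-probability bound of [1] that avoids both chaining and the spectral bound of [8].

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices. For a vector-valued function, $\|f\|_\infty=(\sum_c\sup|f_c|^2)^{1/2}$. For a random variable, $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$.

### 2.1 Random graph model

A *model* $(W,P)$ consists of a probability space $(\mathcal X,P)$ and a symmetric measurable kernel $W:\mathcal X^2\to[0,1]$. Let $n\ge2$, draw $X=(x_1,\dots,x_n)$ i.i.d. from $P$, and put $W(X)=(W(x_i,x_j))_{ij}$. The symmetric adjacency matrix $A$ is defined in one of two ways.

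- **Deterministic edges:** $A=W(X)$.
- **Random edges:** given $X$, the entries $a_{ij}\sim\alpha_n^{-1}\mathrm{Bernoulli}(\alpha_nW(x_i,x_j))$, $i\le j$, are independent. Here $\alpha_n\in(0,1]$.

To exclude loops, set the diagonal of $W(X)$ and of $A$ to zero. The proof is unchanged.

### 2.2 Graph Neural Networks

Let $T_Wf=\int W(\cdot,z)f(z)\,dP(z)$. A layer acts on graph signals $Z$, and on functions $f$, by

$$Z\mapsto\sigma\Big(\sum_{k\ge0}B_k(A/n)^kZ+b\Big),\qquad f\mapsto\sigma\Big(\sum_{k\ge0}B_kT_W^kf+b\Big).$$

The matrix $A$ acts on the node index. The matrices $B_k$, the bias $b$ and the coordinatewise $1$-Lipschitz activation $\sigma$ act on the features. As in [1], a filter may have infinite order provided its series always converges, that is, $\sum_k\|B_k\|\lambda^k<\infty$ for all $\lambda>0$. For deterministic edges we only use $\sum_kk\|B_k\|<\infty$.

An equivariant GNN $\Phi_A$ consists of finitely many layers followed by a Lipschitz map $g$, such as a multi-layer perceptron (MLP), applied at each node. An invariant GNN $\bar\Phi_A$ averages over the nodes before applying $g$. The continuous versions $\Phi_{W,P}$ and $\bar\Phi_{W,P}$, called c-GNNs, have the same parameters and replace averages by integrals.

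### 2.3 SGNNs and their continuous version

Let $E=(E_1,\dots,E_n)$ be input signals, one per identifier, which may depend on $A$. Let $\eta:\mathcal X^2\to\mathbb R^{d_0}$ be measurable, with $\|\eta\|_\infty\le C_\eta$. Two GNNs $\Phi,\Phi'$ define an SGNN and a c-SGNN:

$$\Psi_A=\Phi'_A\Big(\frac1n\sum_q\Phi_A(E_q)\Big),\qquad \Psi_{W,P}=\Phi'_{W,P}\Big(\int\Phi_{W,P}(\eta(\cdot,y))\,dP(y)\Big).$$

Replacing $\Phi'$ by $\bar\Phi'$ gives the invariant versions $\bar\Psi_A$ and $\bar\Psi_{W,P}$.

## 3 Convergence of SGNNs on large random graphs

Write $\mathrm{MSE}_X(Z,f)=(\frac1n\sum_i\|Z_i-f(x_i)\|^2)^{1/2}$, and define the input error

$$\varepsilon(E)=\Big(\frac1n\sum_q\mathrm{MSE}_X(E_q,\eta(\cdot,x_q))^2\Big)^{1/2}\le\sup_q\mathrm{MSE}_X(E_q,\eta(\cdot,x_q)).$$

The finite constants $C(\lambda)$ and $D(\lambda)$ below come from Lemma 1. They depend only on $\lambda$, the network and $C_\eta$.

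**Theorem 1.** *Let $\rho\in(0,1)$ and $\nu,c>0$.*

- ***Deterministic edges.*** *With probability at least $1-\rho$, for all inputs $E$,*
$$\mathrm{MSE}_X(\Psi_A,\Psi_{W,P})\le C(1)\,\varepsilon(E)+R_1(n),\qquad R_1(n)=8e\,D(1)\sqrt{\frac{2+\log(1/\rho)}n}.$$

- ***Random edges.*** *Suppose that $\alpha_n\ge c\log n/n$, and put $\lambda=4+2(\nu+3)/c$. With probability at least $1-\rho-n^{-\nu}$, for all inputs $E$,*
$$\mathrm{MSE}_X(\Psi_A,\Psi_{W,P})\le C(\lambda)\,\varepsilon(E)+R_1(n)+R_2(n),\qquad R_2(n)=8e\,D(\lambda)\sqrt{\frac{(1+\nu)\lambda}{\alpha_nn}}.$$

- ***Invariant networks.*** *Both bounds also hold for $\|\bar\Psi_A-\bar\Psi_{W,P}\|$.*

These are the rates, probabilities and sparsity range of [1, Theorem 2], with the latent dimension replaced by an absolute constant. We need neither compactness of $\mathcal X$, nor covering numbers, nor Lipschitz continuity of $W$ and $\eta$. The same proof covers ordinary GNNs [1, Theorem 1].

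**The constant in front of the input error.** Our $C(1)$ is the product of layer norms given in the appendix of [1]. That appendix keeps this value for random edges by using $\|A/n\|\le1$, which can fail in that case. In fact, no constant depending only on the network can work.

To see this, take $W\equiv1$, $\eta=0$, $E_q=t\mathbf 1_n$ with $t>0$, and a ReLU network that outputs $t(A/n)\mathbf 1_n$. On the complete graph the error is $t/\alpha_n$, while $\varepsilon(E)=t$. Fix $n$, take $\rho+n^{-\nu}$ smaller than the probability of this graph, and let $t\to\infty$. The constant must be at least $1/\alpha_n$, which is unbounded for sparse graphs. This is why ours depends on $\nu$ and $c$.

## 4 Approximation power

In this section we return to the hypotheses of [1]. The space $\mathcal X$ is compact metric with at least two points, kernels are $L_W$-Lipschitz with $L_W>0$, and MLPs with activation $\sigma$ approximate continuous maps uniformly on compact sets [12]. The input is $\eta=W$ (one hop) or $\eta(\cdot,y)=T_W[W(\cdot,y)]$ (two hops), and c-GNNs have constant input $1$. The following results are from [1, Secs. 4–5].

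### 4.1 c-SGNNs are more powerful than c-GNNs

**Theorem 2.** *For either input, every c-GNN is a c-SGNN. On some model, all equivariant c-GNNs are constant and some c-SGNN is not. Some pair of models is distinguished by an invariant c-SGNN and by no invariant c-GNN.*

### 4.2 Examples

A distribution on a finite set is *incoherent* if distinct subsets have distinct masses. Below, $u,v,w$ are continuous and injective, and the input is one-hop unless stated otherwise. Density is for the uniform norm, and sets of distributions carry the total variation distance.

**Proposition 1.**

(a) ***Block models.*** *Let $\mathcal X$ be finite and $P$ incoherent. Invariant c-SGNNs are dense in the continuous functions of $W$. If $W$ is invertible, equivariant c-SGNNs are dense in $\mathcal C(\mathcal X,\mathbb R)$, for either input.*

(b) ***Additive kernels.*** *Let $W(x,y)=u(v(x)+v(y))$. Invariant c-SGNNs are dense in the continuous functions on any compact set of distributions. For every $P$, equivariant c-SGNNs are dense in $\mathcal C(\mathcal X,\mathbb R)$.*

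(c) ***Radial kernels.*** *Let $W(x,y)=w(|x-y|)$ on $[-1,1]$. Invariant c-SGNNs are dense in the continuous functions on any compact set of symmetric distributions. For centered $P$, equivariant c-SGNNs are dense in the even continuous functions if $P$ is symmetric, and in $\mathcal C(\mathcal X,\mathbb R)$ otherwise.*

(d) ***Spheres.*** *Let $W(x,y)=w(x^\top y)$ on $\mathbb S^{d-1}$. If $P$ has an $L^2$ density whose spherical harmonic components $(f_k)_{k\ge0}$ separate points, equivariant c-SGNNs are dense in $\mathcal C(\mathcal X,\mathbb R)$.*

## 5 Conclusion and outlooks

The convergence of SGNNs follows from one telescoping identity and Bernstein's inequality. Chaining and spectral concentration control the error at every latent point and on every signal, which is more than the theorem requires.

In our proof, the condition $\alpha_n\gtrsim\log n/n$ serves only to bound the largest degree. For sparser graphs, the remaining question is the effect of the few nodes of high degree. As in [1], the network is fixed before the graph is drawn; bounds that are uniform over its parameters need a further argument.

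## Appendix A. Convergence

We work with *pair signals* $Z=(Z_{iq})_{i,q\le n}$, $Z_{iq}\in\mathbb R^d$, and bounded measurable functions $f:\mathcal X^2\to\mathbb R^d$. Put

$$\|Z\|_{\rm MSE}=\Big(\frac1{n^2}\sum_{i,q}\|Z_{iq}\|^2\Big)^{1/2},\qquad (Sf)_{iq}=f(x_i,x_q).$$

Matrices of size $n\times n$ act on the first index, and integral operators on the first variable. A *network* $N$ is a finite composition of the following steps. It has a discrete version $N_A$ and a continuous version $N_{W,P}$.

- Apply a Lipschitz map pointwise.
- Exchange the two indices, or the two variables.
- Filter: $Z\mapsto\sum_kB_k(M/n)^kZ$ and $f\mapsto\sum_kB_kT_K^kf$. Here $(M,K)$ is either $(A,W)$ or $(J,1)$, where $J$ is the all-ones matrix.

Averaging over nodes is the filter $J/n$. Averaging over identifiers is the same filter between two exchanges. Hence SGNNs are networks, with input $Z_{iq}=(E_q)_i$ and $\|Z-S\eta\|_{\rm MSE}=\varepsilon(E)$.

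The output of an SGNN does not depend on $q$, nor on $i$ in the invariant case. In every case of Theorem 1, the quantity to bound is therefore $\|N_A(Z)-SN_{W,P}(\eta)\|_{\rm MSE}$.

### A.1 Reduction to one multiplication

The *defect* of a function $f$ is

$$\delta_{M,K}(f)=\|(M/n)Sf-ST_Kf\|_{\rm MSE}.$$

**Lemma 1.** *Fix a network $N$, $\lambda\ge1$ and $C_\eta$. There are finite constants $C(\lambda),D(\lambda)$ with the following property. For every model and every $\eta$ with $\|\eta\|_\infty\le C_\eta$, there are countably many functions $f_s$, with $\sum_s\|f_s\|_\infty\le D(\lambda)$, such that*

$$\|N_A(Z)-SN_{W,P}(\eta)\|_{\rm MSE}\le C(\lambda)\|Z-S\eta\|_{\rm MSE}+\sum_s\delta_s(f_s)\tag{1}$$

*for all points $x_1,\dots,x_n$, all $A$ with $\|A/n\|\le\lambda$, and all $Z$. Each $\delta_s$ is $\delta_{A,W}$ or $\delta_{J,1}$. Neither this choice nor $f_s$ depends on the points, on $A$ or on $Z$.*

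*Proof.* We use induction on the number of steps, the empty network being trivial. Let $Z'$ and $f$ be the signal and function entering the last step. Since $\|T_Kh\|_\infty\le\|h\|_\infty$ for all $h$, the norm $\|f\|_\infty$ is bounded in terms of $N$ and $C_\eta$ alone.

A pointwise map or an exchange commutes with $S$, so it multiplies the error by at most its Lipschitz constant. For a filter, write $L=M/n$ and $T=T_K$. Then

$$L^kZ'-ST^kf=L^k(Z'-Sf)+\sum_{r=0}^{k-1}L^{k-1-r}(LS-ST)T^rf.$$

Since $\|L\|\le\lambda$, the new error is at most

$$\Big(\sum_k\|B_k\|\lambda^k\Big)\|Z'-Sf\|_{\rm MSE}+\sum_k\sum_{r<k}\|B_k\|\lambda^{k-1-r}\,\delta_{M,K}(T^rf).$$

Defects are homogeneous, so scalar factors can be absorbed into the functions. The norms of the new functions then sum to at most $\|f\|_\infty\sum_kk\|B_k\|\lambda^{k-1}<\infty$. The induction hypothesis bounds the first term. ∎

### A.2 Moments of the defects

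For $p\ge2$ and weights $t_s\ge0$, the triangle inequality in $L^{p/2}$ gives

$$\Big\|\Big(\sum_st_s\xi_s^2\Big)^{1/2}\Big\|_{L^p}\le\Big(\sum_st_s\|\xi_s\|_{L^p}^2\Big)^{1/2}.\tag{2}$$

Call $Y=\frac1n\sum_j(\xi_j-\mathbb E\xi_j)$ an *$\alpha$-average* if it has at most $n$ independent real terms, with $|\xi_j|\le1/\alpha$ and $\mathbb E|\xi_j|\le1$. Lemma 3 in App. C records what Bernstein's inequality gives for such sums. For $\lambda\ge1$, define the event

$$\Omega=\Big\{\max_i\frac1n\sum_ja_{ij}\le\lambda\Big\}.$$

**Lemma 2.**

(i) *For a fixed measurable kernel $K:\mathcal X^2\to[0,1]$, a fixed function $f$ and $p\ge2$,*
$$\|\delta_{K(X),K}(f)\|_{L^p}\le8\sqrt{p/n}\;\|f\|_\infty.$$

(ii) *For random edges, conditionally on $X$, for a fixed pair signal $F$ and $p\ge n$,*
$$\Big\|\mathbf 1_\Omega\,\big\|\tfrac1n(A-W(X))F\big\|_{\rm MSE}\Big\|_{L^p}\le8\sqrt{\frac{\lambda p}{\alpha_nn^2}}\;\|F\|_\infty.$$

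*Proof.* By (2) applied to the feature coordinates, and by homogeneity, we may assume that $f$ and $F$ take values in $[-1,1]$.

(i) The defect is the quadratic mean, over $(i,q)$, of

$$\frac1n\sum_j\big(K(x_i,x_j)f(x_j,x_q)-T_Kf(x_i,x_q)\big).$$

The terms $j\in\{i,q\}$ contribute at most $4/n$ in absolute value. Given $x_i$ and $x_q$, the others form a $1$-average bounded by $2$. Lemma 3 with $k=\lambda=1$ shows that each entry has $L^p$ norm at most $4/n+4\sqrt{p/n}\le8\sqrt{p/n}$. Apply (2).

(ii) Write the $(i,q)$ entry as $Y_{iq}+Y'_{iq}$, where

$$Y_{iq}=\frac1n\sum_{j\le i}(a_{ij}-\mathbb Ea_{ij})F_{jq}$$

and $Y'_{iq}$ is the sum over $j>i$. For fixed $q$, the variables $Y_{1q},\dots,Y_{nq}$ involve disjoint sets of edges, so they are independent $\alpha_n$-averages. On $\Omega$ they are bounded by $\lambda+1\le2\lambda$, so they equal their truncations in Lemma 3. That lemma with $k=n$ gives

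$$\Big\|\mathbf 1_\Omega\Big(\frac1n\sum_iY_{iq}^2\Big)^{1/2}\Big\|_{L^p}\le4\sqrt{\frac{\lambda p}{\alpha_nn^2}}.$$

By (2), this bound survives taking the quadratic mean over $q$. The same argument applies to $Y'$, and we add the two bounds. ∎

### A.3 Proof of Theorem 1

We use Markov's inequality in the form $\mathbb P(|\xi|>e\|\xi\|_{L^p})\le e^{-p}$.

**Deterministic edges.** Apply Lemma 1 with $A=W(X)$ and $\lambda=1$. Every defect in (1) has the form $\delta_{K(X),K}$, with $K=W$ or $K=1$. By Lemma 2(i) and the triangle inequality, their sum has $L^p$ norm at most $8D(1)\sqrt{p/n}$. Taking $p=2+\log(1/\rho)$, it exceeds $R_1(n)$ with probability at most $\rho$. This sum does not involve the input, so the bound holds for all inputs at once.

**Random edges.** By the previous case with input $S\eta$, with probability at least $1-\rho$,

$$\|N_{W(X)}(S\eta)-SN_{W,P}(\eta)\|_{\rm MSE}\le R_1(n).\tag{3}$$

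Now condition on $X$. Each normalized degree $\frac1n\sum_ja_{ij}$ is an $\alpha_n$-average plus a mean of at most $1$. Apply the tail bound (5) of Lemma 3 at $t=\lambda-1\ge3$, where $2+4t/3\le2t$:

$$\mathbb P(\Omega^c)\le2n\,e^{-\alpha_nn(\lambda-1)/2}\le2n^{-\nu-2}\le n^{-\nu}/2.$$

On $\Omega$ we have $\|A/n\|\le\lambda$, because the norm of a symmetric nonnegative matrix is at most its largest row sum.

Apply Lemma 1 to the *finite model* with latent space $\{1,\dots,n\}$, uniform distribution and kernel $W(X)$. Take the points $1,\dots,n$ and the input function $S\eta$. For this model, sampling is the identity, the continuous network is $N_{W(X)}$, and the defects $\delta_{J,1}$ vanish. Thus, on $\Omega$, for all $Z$,

$$\|N_A(Z)-N_{W(X)}(S\eta)\|_{\rm MSE}\le C(\lambda)\|Z-S\eta\|_{\rm MSE}+\Delta,\qquad\Delta=\sum_s\big\|\tfrac1n(A-W(X))F_s\big\|_{\rm MSE}.\tag{4}$$

The $F_s$ depend on $X$ but not on the edges, and $\sum_s\|F_s\|_\infty\le D(\lambda)$. Lemma 2(ii) with $p=(1+\nu)n$ gives $\|\mathbf 1_\Omega\Delta\|_{L^p}\le R_2(n)/e$. Therefore

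$$\mathbb P\big(\Omega\cap\{\Delta>R_2(n)\}\big)\le e^{-(1+\nu)n}\le n^{-\nu}/2.$$

Integrating over $X$, inequality (4) holds with $\Delta\le R_2(n)$ with probability at least $1-n^{-\nu}$. Adding (3) completes the proof, for both equivariant and invariant networks. ∎

## Appendix B. Approximation power

As in [1], we use the features

$$F_\varphi(x)=\int\varphi(\eta(x,y))\,dP(y),\qquad G_{\psi,\varphi}(W,P)=\int\psi(F_\varphi(x))\,dP(x),$$

with $\varphi,\psi$ continuous. They are continuous in $x$ and in $(W,P)$, respectively. A polynomial in finitely many $F$'s, or in finitely many $G$'s, is a uniform limit of c-SGNNs with filters of order zero. Indeed, it suffices to replace the $\varphi$'s, the $\psi$'s and the polynomial by MLPs.

### B.1 c-SGNNs are more powerful than c-GNNs

*Proof of Theorem 2.* For the inclusion, take an inner network with constant output $1$.

Choose $a\ne b$ in $\mathcal X$ and let $P$ give them masses $1/3$ and $2/3$, as in [1]. Let $h$ be Lipschitz with $h(a)=2$ and $h(b)=-1$, so that $\int h\,dP=0$ and $\int h^2dP=2$. For small $t\ge0$, the kernel $W_t(x,y)=\frac12+t\,h(x)h(y)$ is admissible and satisfies $T_{W_t}1=\frac12$. Every c-GNN is therefore constant and independent of $t$.

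We have $\eta(x,y)=\beta+\gamma h(x)h(y)$, with $(\beta,\gamma)=(\frac12,t)$ for one hop and $(\frac14,2t^2)$ for two hops. For $\varphi(r)=r^2$, this gives $F_\varphi=\beta^2+2\gamma^2h^2$. When $t>0$, this function is not constant, and its integral differs from that at $t=0$. ∎

### B.2 Examples

*Proof of Proposition 1.* By the Stone–Weierstrass theorem, it suffices in the equivariant case that the $F_\varphi$ separate points. In the invariant case, it suffices that their laws under $P$ determine the model. The inverses used below are continuous on the relevant compact ranges.

(a) By incoherence, each level set of a function on $\mathcal X$ is determined by its mass. A function is therefore determined by its law. The values $F_\varphi(x)$ determine the law of $\eta(x,\cdot)$, hence this row of $\eta$. If $W$ is invertible, so is $W\operatorname{diag}(P)W$, and the rows of $\eta$ are distinct for either input. In the invariant case, the laws determine the $F_\varphi$, hence every row of $W$.

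(b) Taking $\varphi=u^{-1}$, coordinatewise if necessary, gives the injective function $F_\varphi=v+\int v\,dP$. Its law has mean $2\int v\,dP$. That law therefore determines the law of $v$, and hence $P$.

(c) For centered $P$, taking $\varphi=(w^{-1})^2$ gives $F_\varphi(x)=x^2+\int y^2dP(y)$. This determines $|x|$. As in (b), its law determines the law of $x^2$, and hence $P$ if $P$ is symmetric. Both claims for symmetric $P$ follow.

Taking $\varphi=\cos(t\,w^{-1})$ gives

$$F_\varphi(x)-F_\varphi(-x)=2\sin(tx)\int\sin(ty)\,dP(y).$$

If this vanishes for all $t$ and some $x\ne0$, the characteristic function of $P$ is real by continuity, so $P$ is symmetric. Thus $x$ and $-x$ are separated when $P$ is not symmetric.

(d) By the addition formula [13], the orthogonal projection onto spherical harmonics of degree $k$ has kernel $Q_k(x^\top y)$ for a polynomial $Q_k$. Taking $\varphi=Q_k\circ w^{-1}$ gives $F_\varphi=f_k$. ∎

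## Appendix C. Additional material

Bernstein's inequality [11, Theorem 2.8.4] states that independent centered variables with $|\zeta_j|\le b$ and $\sum_j\mathbb E\zeta_j^2\le v$ satisfy, for $u\ge0$,

$$\mathbb P\Big(\Big|\sum_j\zeta_j\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$

**Lemma 3.** *An $\alpha$-average $Y$ satisfies, for $t\ge0$,*

$$\mathbb P(|Y|\ge t)\le2\exp\Big(-\frac{\alpha nt^2}{2+4t/3}\Big).\tag{5}$$

*Let $Y_1,\dots,Y_k$ be independent $\alpha$-averages, let $\lambda\ge1$, and put $\hat Y_i=Y_i\mathbf 1_{|Y_i|\le2\lambda}$. For $p\ge k$,*

$$\Big\|\Big(\frac1k\sum_i\hat Y_i^2\Big)^{1/2}\Big\|_{L^p}\le4\sqrt{\frac{\lambda p}{\alpha nk}}.$$

*Proof.* For (5), take $b=2/\alpha$, $v=n/\alpha$ and $u=nt$.

Put $s^2=16\lambda/(\alpha n)$. For $t\le2\lambda$ we have $2+4t/3\le16\lambda/3$, so (5) gives $\mathbb P(|\hat Y_i|>t)\le2e^{-3t^2/s^2}$. For larger $t$ this probability is zero. Hence

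$$\mathbb E\,e^{\hat Y_i^2/s^2}\le1+\int_1^\infty2u^{-3}\,du=2.$$

Define $U\ge0$ by $pU^2=\sum_i\hat Y_i^2/s^2$. Since $2U\le1+U^2\le e^{U^2}$, independence gives

$$\mathbb E(2U)^p\le\mathbb E\,e^{pU^2}\le2^k\le2^p.$$

Thus $\|U\|_{L^p}\le1$, which is the claim. ∎
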